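\documentclass{amsart}
\usepackage{a4wide,amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\half}{\tfrac12}
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Flux fluctuations determine a diffusion]{Flux fluctuations determine a non-reversible diffusion on a non-hyperelliptic surface}
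\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider ergodic control of a smooth non-degenerate diffusion on a closed oriented surface of genus $p$, with quadratic control cost and with prescribed fluxes through the homology cycles. The optimal cost is a function of $2p$ variables. Without a state cost it is the large deviation rate function of the winding numbers. Assume that the metric induced by the noise is non-hyperelliptic, so that $p\ge3$. We prove that the optimal cost determines the metric, the drift and the state cost, up to diffeomorphism, gauge transformation and time reversal. In particular the winding statistics determine the entropy production, and they obey the Gallavotti--Cohen symmetry only if the drift is a closed form. In every other conformal class this converse of the fluctuation theorem fails for some metric and drift. The proof shows that, on a non-hyperelliptic surface, any one component of one Fermi variety of a non-self-adjoint Schr\"odinger operator determines the operator up to a conformal factor and the same symmetries.
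\end{abstract}

\keywords{Ergodic control, large deviations, flux, entropy production, gauge invariance, Fermi variety, Torelli theorem}
\subjclass[2020]{Primary 58J65; Secondary 60F10, 93E20, 35R30, 14H42}

\maketitle

\section{Introduction}

This paper asks how much of a diffusion can be read off from the fluctuations of its fluxes. On a closed oriented surface of genus $p$ there are $2p$ independent fluxes, namely the signed numbers of crossings, per unit time, of a basis of cycles. Steering these to given values at least cost is an ergodic control problem of the kind studied by Bierkens, Chernyak, Chertkov and Kappen \cite{BCCK}. We call its value $G$ the \emph{flux cost}.

In \cite{BCCK} the long term dynamics are described by two fields, the density $\rho$ and the current density $J$. That paper ends with two questions. One concerns the problem with constrained flux, and the other asks which quantities specify the long term behaviour of a Markov process. We show that the questions are closely linked. The function $G$ is obtained by minimizing over all but finitely many degrees of freedom of $(\rho,J)$. Nevertheless, if the noise metric is non-hyperelliptic, then $G$ determines the whole control problem up to its obvious symmetries (Theorem~\ref{thm:main}). In each genus $p\ge3$ this hypothesis holds for an open and dense set of conformal structures. The coefficients are assumed smooth, but not reversible, small or analytic.

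\subsection{Historical overview of flux fluctuations and the inverse problem}

The joint large deviations of density and current are known as Level~2.5 \cite{MNW,BC}. Their contraction to fluxes was studied by Chernyak, Chertkov, Malinin and Teodorescu \cite{CCMT} and by Galkin and Mariani \cite{GM}. If the drift is a closed form, the entropy production is a linear combination of fluxes, and $G$ inherits the Gallavotti--Cohen symmetry; see \cite{LS} and \cite[Proposition 3.2]{GM}. A general drift also dissipates in contractible vortices, which carry no net flux.

The closest earlier results concern Brownian motion, with neither drift nor potential. There the Hessian of $G$ at the origin is a multiple of the Hodge inner product. By Torelli's theorem $G$ then determines the area and the conformal class \cite[Corollary 3.6]{GM}. Colbois, Provenzano and Savo \cite[Theorem 4]{CPS} reach the same conclusion from magnetic ground state energies. Galkin and Mariani ask what $G$ determines for a general reversible diffusion, and suggest that a weighted Torelli theorem may be needed \cite[Section 3.3]{GM}. Theorem~\ref{thm:main} answers this question on non-hyperelliptic surfaces, without assuming reversibility. Once there is a drift, the Hessian is in general no longer a multiple of the Hodge product, so even the conformal class requires a different argument.

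\subsection{Large complex gauge fields}

The flux cost is dual to a principal eigenvalue $\lambda(A)$, which depends on a closed gauge field $A$. A level set of $\lambda$ continues to a component of a complex hypersurface, the Fermi variety, and we follow this component to infinity. The study of such varieties at infinity comes from the theory of periodic operators on the torus \cite{Kr,KT}. For higher genus see \cite{Ta}.

A large gauge field singles out a holomorphic $1$-form, and the eigenvalue problem reduces to a finite matrix built on its zeros. This reduction uses the stationary phase method of Bukhgeim \cite{Bu}, in the first order form used by Guillarmou and Tzou \cite{GT} for inverse boundary problems. We also use the usual integral identity for the difference of two potentials, due to Alessandrini \cite{Al}.

On a closed surface we cannot choose our solutions, since they exist only on the Fermi variety, and we know only one component of it. Two arguments overcome this. A maximum principle, together with the convexity familiar from the theory of amoebas \cite{GKZ}, shows that every component reaches infinity in almost every direction. Then the equidistribution of the phases at the zeros turns a common component into an identity between two irreducible entire functions.

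\subsection{Outline and aims of this paper}

Section~\ref{sec:setting} states the main theorem, and Section~\ref{sec:spectral} reduces it to a theorem on Fermi varieties. Section~\ref{sec:large} describes these varieties at infinity. We then recover the conformal structure (Section~\ref{sec:conformal}), the drift (Section~\ref{sec:drift}) and the potential (Section~\ref{sec:potential}). Consequences for reversibility are drawn in Section~\ref{sec:reversible}, and Section~\ref{sec:discussion} lists what remains open. The two asymptotic computations are in the appendices.

\subsection{Notation}

Throughout, $M$ is a closed connected oriented surface of genus $p$, and all coefficients are smooth. A metric $g$ has pointwise inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and area form $dx$. It identifies vector fields with $1$-forms and makes $M$ a Riemann surface. We call $g$ \emph{non-hyperelliptic} if $p\ge3$ and this Riemann surface has no holomorphic map of degree two onto the sphere.

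A $1$-form splits as $\beta=\beta'+\beta''$ into types $(1,0)$ and $(0,1)$. Let $\cH_1$ be the first real homology, $\cH$ the first complex cohomology, and $\cH_\R$ the real subspace of $\cH$. Given $g$, we represent classes by harmonic forms. Thus $\cH=\cH'\oplus\cH''$, where $\cH'$ is the space of holomorphic $1$-forms, and $|a|$ denotes the $L^2$ norm of $a\in\cH$. Let $\Lambda\subset\cH_\R$ be the lattice of classes with periods in $2\pi\Z$. We fix $x_0\in M$ and put
\[ e_\mu(x)=\exp\Big(i\int_{x_0}^x\mu\Big),\qquad \mu\in\Lambda. \]
A \emph{hypersurface} is a non-empty closed complex analytic set of pure codimension one. Its \emph{components} are its irreducible components. A \emph{limit point} of a sequence of sets $Y_n$ is a limit, along some subsequence, of points $y_n\in Y_n$.

\section{Problem setting}\label{sec:setting}

A \emph{system} $(g,b,V)$ consists of a metric, a real $1$-form (the drift) and a real function (the state cost). The uncontrolled diffusion $X$ has generator $f\mapsto\half\Delta f+\langle b,df\rangle$. We put
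\[ W=V+\half\|b\|^2+\half\div b, \]
so that a system is equally well described by $(g,b,W)$. Let $\rho>0$ be a smooth probability density and $J$ a smooth vector field with $\div J=0$. By \cite[Section 3]{BCCK} and partial integration, the long term cost of maintaining $(\rho,J)$ is
\begin{equation}\label{eq:cost}
\begin{split}
\mathcal C(\rho,J)&=\int_M\Big(V\rho+\frac{\|J+\half\nabla\rho-\rho b\|^2}{2\rho}\Big)dx\\
&=\int_M\Big(W\rho+\frac{\|J\|^2}{2\rho}+\frac{\|\nabla\rho\|^2}{8\rho}-\langle b,J\rangle\Big)dx.
\end{split}
\end{equation}
The \emph{flux} $[J]\in\cH_1$ is the functional $A\mapsto\int_M\langle A,J\rangle\,dx$ on $\cH_\R$, and the flux cost is
\[ G(h)=\inf\{\mathcal C(\rho,J):[J]=h\},\qquad h\in\cH_1. \]

For a complex $1$-form $\beta$ we write, with the inner product extended bilinearly,
\[ \Delta^\beta\psi=\Delta\psi+2\langle\beta,d\psi\rangle+(\div\beta+\langle\beta,\beta\rangle)\psi. \]
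The transpose of $\Delta^\beta$ is $\Delta^{-\beta}$, and $\Delta^{\beta+d\xi/\xi}=\xi^{-1}\Delta^\beta\xi$ for every function $\xi$ without zeros. For $A\in\cH_\R$ let $\lambda(A)$ be the principal eigenvalue of $\half\Delta^{b-A}-W$. It is algebraically simple, hence real analytic in $A$.

\begin{lemma}\label{lem:duality}
The function $G$ is finite and convex, and
\begin{equation}\label{eq:duality}
-\lambda(A)=\min_{h\in\cH_1}\,[G(h)+h(A)].
\end{equation}
The unique minimizer is $h=-\nabla\lambda(A)$, and every $h$ arises in this way. If two systems have the same $G$ on a non-empty open set, they have the same $\lambda$. If they have the same $\lambda$, they have the same $G$.
\end{lemma}

\begin{proof}
The functional $\mathcal C$ is convex and bounded below, and every $h$ is the flux of a harmonic field. So $G$ is finite and convex. The logarithm of the principal eigenfunction solves the gauge invariant Hamilton--Jacobi--Bellman equation. By \cite[Proposition 4.4]{BCCK}, $-\lambda(A)$ is therefore the minimum of $\mathcal C(\rho,J)+[J](A)$, which is \eqref{eq:duality}. If $h$ is a minimizer, then $-h$ is a subgradient of $\lambda$ at $A$. Every $h$ is a minimizer for some $A$, because $G$ has a subgradient at $h$. Thus $\lambda$ determines $G$.

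Suppose $G_1=G_2$ on a non-empty open set $O$. Local minima of convex functions are global, so $\lambda_1=\lambda_2$ on the non-empty open set $\{-\nabla\lambda_1\in O\}$. By analyticity they agree everywhere.
\end{proof}

\begin{remark}
If $V=0$, then $\lambda(A)=\lim_{T\to\infty}T^{-1}\log\mathbb E\exp(-\int_0^TA\circ dX)$. By the G\"artner--Ellis theorem, $G$ is the rate function of the empirical flux. Up to sign, the derivatives of $\lambda$ at $0$ are the long term cumulants of the winding numbers, and these carry the same information as $G$.
\end{remark}

\begin{problem}
Determine the system from its flux cost.
\end{problem}

There are some evident ambiguities. By \eqref{eq:cost}, with $g$ and $W$ fixed, adding an exact form to $b$ leaves $G$ unchanged, and replacing $b$ by $-b$ turns $G(h)$ into $G(-h)$. These operations are gauge transformation and time reversal. One may also apply a diffeomorphism. Our main result is that nothing else is lost.

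\begin{theorem}[The flux cost determines the system]\label{thm:main}
Let $(g_k,b_k,V_k)$, $k=1,2$, be systems on $M$, with $g_1$ non-hyperelliptic. Then $G_1=G_2$ if and only if there are a sign $\varepsilon=\pm1$ and an orientation preserving diffeomorphism $\Phi$, acting on $\cH_1$ as multiplication by $\varepsilon$, such that
\[ \Phi^*g_2=g_1,\qquad W_2\circ\Phi=W_1,\qquad \Phi^*b_2-\varepsilon b_1\ \text{is exact}. \]
\end{theorem}

\section{Spectral reformulation of the inverse problem}\label{sec:spectral}

From here until Section~\ref{sec:reversible} we assume $p\ge3$, and we allow $b$ and $W$ to be complex. This includes magnetic Schr\"odinger operators, for which $b$ is imaginary. The \emph{Fermi variety} of $(g,b,W)$ is
\[ F=\{a\in\cH:\ \ker(\half\Delta^{b+a}-W)\ne0\}. \]
The condition depends only on the cohomology class of $a$, and $F$ is $i\Lambda$-periodic. The operators form a holomorphic Fredholm family of index zero, so $F$ is an analytic set.

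\begin{theorem}[One component determines the operator]\label{thm:fermi}
Let $F_k$ be the Fermi variety of $(g_k,b_k,W_k)$, $k=1,2$, with $g_1$ non-hyperelliptic. Suppose $\dim_\C(F_1\cap F_2)\ge2p-1$. Then there are a biholomorphism $\Phi:(M,g_1)\to(M,g_2)$, acting on $\cH_1$ as a sign $\varepsilon$, and a complex function $\xi$ without zeros, such that
\[ \varepsilon\Phi^*b_2=b_1+d\xi/\xi,\qquad \Phi^*(W_2\,dx_2)=W_1\,dx_1. \]
\end{theorem}

Besides the theorems of Riemann--Roch and Abel, we use the following classical results.
\begin{itemize}
\item[(C1)] On a non-hyperelliptic surface the canonical map is an embedding, and products of holomorphic $1$-forms span the holomorphic quadratic differentials (Max Noether) \cite[Chapters I and III]{ACGH}.
\item[(C2)] The line bundles of degree $p-1$ with a non-zero holomorphic section, with their determinantal structure, form the reduced theta divisor. No non-zero translation of the Jacobian $\cH''/i\Lambda''$ preserves it. Each of its translates lifts to the divisor of an entire function $\vartheta$ on $\cH''$ for which $|\vartheta(a)|e^{-\kappa|a|^2}$ is periodic, where $\kappa>0$ is an absolute constant \cite[Chapters I and IV]{ACGH}, \cite[Chapters 2 and 11]{BL}.
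\item[(C3)] If two complex structures on the oriented surface $M$ induce the same Hodge star on $\cH_\R$, they are related by a biholomorphism acting on $\cH_1$ as $\pm1$ (Torelli) \cite[Theorem 12.1]{Mi}.
\item[(C4)] Every effective divisor in $\C^n$ is the divisor of an entire function. A holomorphic function on a connected open tube $O+i\R^n$ extends to the convex hull of the tube (Bochner) \cite[Sections 2.5 and 5.5]{Ho}.
\item[(C5)] If hypersurfaces $Y_n$ of a domain have locally uniformly bounded volume and converge as closed sets, the limit is a hypersurface or empty (Bishop) \cite[Section 15.5]{Ch}. The volume bound holds if, locally, $Y_n\subset\{f_n=0\}$ for holomorphic $f_n$ converging uniformly to some $f\not\equiv0$.
\end{itemize}

\begin{lemma}\label{lem:aut}
A holomorphic automorphism of a non-hyperelliptic surface which acts on $\cH_1$ as $\pm1$ is the identity.
\end{lemma}

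\begin{proof}
It acts on $\cH'$ as a scalar, so it fixes every point of the canonical embedding.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:fermi}]
Sufficiency follows from \eqref{eq:cost}. Suppose $G_1=G_2$. By Lemma~\ref{lem:duality}, $\lambda_1=\lambda_2$, and this function is not constant. Let $E$ be its value at a regular point. The Fermi varieties of $(g_k,b_k,W_k+E)$ both contain $\{-A:\lambda_1(A)=E\}$, and hence a totally real manifold of dimension $2p-1$. Their intersection therefore has complex dimension at least $2p-1$, and Theorem~\ref{thm:fermi} applies.

By Lemma~\ref{lem:aut}, the map $\Phi$ does not depend on $E$. So $\Phi^*((W_2+E)dx_2)=(W_1+E)dx_1$ for two values of $E$. It follows that the conformal map $\Phi$ preserves area, hence is an isometry, and that $W_2\circ\Phi=W_1$. Finally $d\xi/\xi$ is real, so it equals $d\log|\xi|$.
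\end{proof}

To prove Theorem~\ref{thm:fermi} we pass to a first order system. Put $D'_\beta=\partial+\beta'\wedge$ and $D''_\beta=\bar\partial+\beta''\wedge$. We have $(\Delta^\beta u)\,dx=i(D'_\beta D''_\beta-D''_\beta D'_\beta)u$ and $D'_\beta D''_\beta+D''_\beta D'_\beta=d\beta$. Hence, for $\beta=b+a$,
\[ (\half\Delta^\beta u-Wu)\,dx=i(D'_\beta D''_\beta u+Qu),\qquad Q=-\half db+iW\,dx. \]
Let $\mu\in\Lambda$, and let $e$ be $e_\mu$ times a constant of modulus one. Then $D'_{\beta+i\mu'}=\bar eD'_\beta e$. So $a+i\mu'\in F$ if and only if the system
\begin{equation}\label{eq:system}
D''_\beta u=\bar e\,y,\qquad D'_\beta y=-eQu
\end{equation}
has a non-zero solution, where $u$ is a function and $y$ is a $(0,1)$-form.

\section{Large gauge fields -- the limit determinant}\label{sec:large}

In this section $(g,b,W)$ is fixed and $\beta=b+a$. Let $\omega\in\cH'$ have simple zeros $x_1,\dots,x_N$, where $N=2p-2$. By Bertini's theorem this excludes only a proper algebraic subset of $\cH'$. Choose coordinates $z_j$ centred at $x_j$ with $\omega=2z_j\,dz_j$. The value at $x_j$ of a form of type $(1,0)$ or $(0,1)$ will mean its coefficient in this coordinate.

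\subsection{The limit determinant}

Let $\Sigma$ be the set of $a\in\cH$ for which $D'_\beta$ or $D''_\beta$ annihilates a non-zero function. Such a function has no zeros, so the condition is the same for $-\beta$. The set $\Sigma$ is a locally finite union of translates of $\cH'$ and $\cH''$. For $a\notin\Sigma$ put
\[ \cS(a)=\{s\text{ of type }(1,0):D''_{-\beta}s=0\},\qquad \cV(a)=\{v\text{ of type }(0,1):D'_\beta v=0\}. \]
By Riemann--Roch and duality these are holomorphic vector bundles of rank $p-1$, depending only on $a''$ and $a'$ respectively. The operator $D'_\beta$ maps $(0,1)$-forms onto $2$-forms. The operator $D''_\beta$ is injective on functions, and its range is the annihilator of $\cS(a)$.

For $w\in\C^N$ define a pairing of $\cS(a)$ with $\cV(a)$ by
\[ B_w(s,v)=\sum_{j=1}^Ne^{-iw_j}s(x_j)v(x_j). \]
In local holomorphic frames the Cauchy--Binet formula gives
\begin{equation}\label{eq:binet}
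\det B_w=\sum_{|I|=p-1}\sigma_I(a'')\tau_I(a')e^{-iw_I},\qquad w_I=\sum_{j\in I}w_j.
\end{equation}
Here $\sigma_I$ and $\tau_I$ are the determinants of the evaluation maps $\cS(a)\to\C^I$ and $\cV(a)\to\C^I$. The space $\cS(a)$ consists of the sections of a line bundle of degree $2p-2$, so $\sigma_I$ is the determinantal equation of a translate of the theta divisor. The same holds for $\tau_I$ on the conjugate surface.

For $\mu,\nu\in\Lambda$, replacing $a$ by $a+i\mu'+i\nu$ multiplies $\cS(a)$ by $e_\nu$ and $\cV(a)$ by $\bar e_\mu\bar e_\nu$. So $B$ is invariant under
\[ \Gamma=\{(i\mu'+i\nu,w):\ \mu,\nu\in\Lambda,\ e^{-iw_j}=e_\mu(x_j)\text{ for all }j\}, \]
which is a lattice of full rank in $\cH\times\R^N$.

Fix one index set $I$. The ratio of $\det B_w$ to its $I$-th term does not depend on the frames and is $\Gamma$-periodic. Multiply it by the two functions from (C2) whose divisors are those of $\sigma_I$ and $\tau_I$. The product extends across $\Sigma\times\C^N$ by Hartogs' theorem. We obtain an entire function $\Theta(a,w)$ which has the same divisor as $\det B_w$ off $\Sigma$. It is unchanged when a multiple of $\one=(1,\dots,1)$ is added to $w$, and
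\begin{equation}\label{eq:growth}
|\Theta(a,w)|\,e^{-\kappa|a|^2}\quad\text{is $\Gamma$-periodic.}
\end{equation}
We write $\cZ=\{\Theta=0\}$ and $Z(w)=\{a:\Theta(a,w)=0\}$.

\begin{lemma}\label{lem:theta}
\begin{itemize}
\item[(i)] There is no hypersurface of $\cH$ on which all products $\sigma_I\tau_I$ vanish.
\item[(ii)] $\Theta(\cdot,w)\not\equiv0$ for every $w$.
\item[(iii)] The divisor of $\Theta$ is reduced and irreducible, and no $\partial\Theta/\partial w_j$ vanishes identically on it.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $s\in\cS(a)$ vanishes at all $x_j$, then $D''_{-\beta}(s/\omega)=0$, so $s=0$. Hence the $\sigma_I$ have no common zero off $\Sigma$, and neither do the $\tau_I$. A component of $\{\sigma_I\tau_I=0\}$ is a cylinder over a hypersurface of $\cH''$ or of $\cH'$. In the first case some $\sigma_J$, and every $\tau_J$, is not identically zero on it. The second case is symmetric.

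(ii) Evaluation at the $x_j$ embeds $\cH'/\C\omega$ in $\C^N$. So there is an $I$ such that only multiples of $\omega$ vanish on $x_I=\sum_{j\in I}x_j$. By Riemann--Roch, $x_I$ is linearly equivalent to no other effective divisor. By Abel's theorem the character $\chi_I(\mu)=\prod_{j\in I}\bar e_\mu(x_j)$ of $\Lambda$ differs from all other $\chi_J$. If $\Theta(\cdot,w)\equiv0$, then translating $a$ by $i\mu'$ gives $\sum_J\sigma_J\tau_Je^{-iw_J}\chi_J(\mu)=0$ for all $\mu$. Independence of characters forces $\sigma_I\tau_I\equiv0$, which is false.

(iii) Let $\cH_0\subset\cH\setminus\Sigma$ be the connected open set where all $\sigma_I\tau_I$ are non-zero, and fix $a\in\cH_0$. In the variables $\zeta_j=e^{-iw_j}$, the sum \eqref{eq:binet} is a homogeneous polynomial $P$ of degree one in each variable. A factorization of $P$ would split the variables into two groups, each meeting every $I$ in a fixed number of elements. This is impossible, so $P$ is irreducible. It does not divide any $\partial P/\partial\zeta_j$.

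Since $N-1>p-1$, the same argument shows that $P|_{\zeta_j=0}$ is irreducible, and it is not a monomial. So it has a regular zero whose other coordinates are non-zero. Near that point $\zeta_j$ is one of a set of local coordinates on $\{P=0\}$. The connected regular part of $\{P=0\}\cap(\C^*)^N$ therefore contains a loop along which $\zeta_j$ winds once and the other coordinates do not wind. These loops generate $\pi_1((\C^*)^N)$, so the preimage of the regular part in $w$-space is connected. Thus $\Theta(a,\cdot)$ has a reduced irreducible divisor.

Now let $\Theta=f_1f_2$ with entire factors. For each $a\in\cH_0$ exactly one of the functions $f_k(a,\cdot)$ has zeros. By Hurwitz's theorem both alternatives are open in $a$, so one factor has no zeros over $\cH_0$. Its zero set is then a union of sets $C\times\C^N$ with $C$ a hypersurface, and is empty by (i). The claim follows from (C4).
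\end{proof}

\subsection{Generic directions}

\begin{definition}
A form $\omega\in\cH'$ with simple zeros is \emph{generic} if there is no relation
\begin{equation}\label{eq:relation}
\int_\gamma\eta=k\int_\alpha\eta\qquad\text{for all }\eta\in\cH',
\end{equation}
in which $k\in\C$, $\alpha$ is a non-zero integral homology class, and $\gamma$ is an integral chain with $\partial\gamma=\sum n_jx_j\ne0$. For $c\in\cH_\R$ let $\omega_c\in\cH'$ be defined by $\Re(i\omega_c)=c$. We call $c$ generic if $\omega_c$ is.
\end{definition}

\begin{lemma}\label{lem:generic}
If $g$ is non-hyperelliptic, the non-generic forms lie in a countable union of complex submanifolds of $\cH'$ of positive codimension.
\end{lemma}

\begin{proof}
On a small ball of forms with simple zeros, the $x_j$ depend holomorphically on $\omega$. For each of the countably many classes $(\gamma,\alpha)$, relation \eqref{eq:relation} is the analytic condition that $\int_\gamma\eta=0$ whenever $\int_\alpha\eta=0$. Suppose it holds on the whole ball. Choose $\omega$ in the ball with $\int_\alpha\omega\neq0$, and differentiate in a direction $\zeta\in\cH'$. The zero $x_j$ moves with velocity $-\half\zeta(x_j)$, so
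\[ \sum_jn_j\zeta(x_j)\eta(x_j)=0 \]
whenever $\int_\alpha\eta=0$. This also holds for $\eta=\omega$, and hence for all $\eta$.

By (C1), $\sum n_j\operatorname{res}_{x_j}(\phi/\omega)=0$ for every holomorphic quadratic differential $\phi$. The forms $\phi/\omega$ are all the meromorphic forms with at most simple poles at the $x_j$, so their residues are subject only to having sum zero. Therefore the $n_j$ are all equal. As $\sum n_j=0$, they vanish, a contradiction.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $\omega$ be generic.
\begin{itemize}
\item[(i)] The image of $\cH\times\R\one$ is dense in the torus $(\cH\times\R^N)/\Gamma$.
\item[(ii)] For $w\in\R^N$, the set $Z(w)$ contains no hyperplane $\{a:h(a)=\mathrm{const}\}$ with $0\ne h\in\cH_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\alpha\neq0$ be an integral class and $\Pi=\{a:\int_\alpha a=0\}$. We claim that the closure of $(\Pi\times\R\one)+\Gamma$ contains $\{0\}\times\R^N$. A character which is trivial on this group has the form $\exp i(\Re(k\int_\alpha a)+n\cdot w)$, with $n\in\Z^N$ and $\sum n_j=0$. Let $\partial\gamma=\sum n_jx_j$. Triviality on $\Gamma$ gives
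\[ \Re\Big(ik\int_\alpha\mu'\Big)-2\Re\int_\gamma\mu'\in2\pi\Z\qquad\text{for all }\mu\in\Lambda. \]
After adding an integral cycle to $\gamma$, the left side vanishes identically. This is a relation \eqref{eq:relation}, so $n=0$. The claim follows, and with it (i).

Suppose $Z(w)$ contains a hyperplane as in (ii). Since $Z(w)$ is $i\Lambda$-periodic and is not all of $\cH$, the group $h(\Lambda)$ is discrete. So we may take $h=\alpha$ integral. By the claim, the hyperplane lies in $Z(\tilde w)$ for every real $\tilde w$. Then all coefficients in \eqref{eq:binet} vanish on it, contrary to Lemma~\ref{lem:theta}(i).
\end{proof}

\subsection{The Fermi variety at infinity}

\begin{definition}\label{def:escape}
Let $\omega$ have simple zeros, $a_\infty\in\cH$ and $w\in\R^N$. A sequence $c_n\in\cH$ \emph{escapes with data} $(\omega,a_\infty,w)$ if
\[ c_n=i\mu_n'+i\nu_n+a_\infty+o(1),\qquad \mu_n'=t_n\omega_n,\qquad e_n(x_j(\omega_n))\to e^{iw_j}. \]
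Here $\mu_n,\nu_n\in\Lambda$, $t_n\to+\infty$, $\omega_n\to\omega$, and $e_n$ is $e_{\mu_n}$ times a constant of modulus one.
\end{definition}

If $t_n\to\infty$, $\Re c_n/t_n\to c$ and $\omega_c$ has simple zeros, then by compactness a subsequence escapes with some data $(\omega_c,a_\infty,w)$. The next result is proved in Appendix~\ref{app:first}.

\begin{proposition}\label{prop:asymptotic}
Let $c_n$ escape with data $(\omega,a_\infty,w)$. Every point of $\cH\setminus\Sigma$ has a neighbourhood on which, for large $n$, the set $F-i\mu_n'$ is the zero set of a holomorphic function $f_n$, and $f_n\to\det B_w$ uniformly.
\end{proposition}

In particular $F\ne\cH$, by Lemma~\ref{lem:theta}(ii). For the rest of this section let $Y\subset F$ be an $i\Lambda$-periodic hypersurface.

\begin{lemma}\label{lem:limit}
Let $c_n$ escape with data $(\omega,a_\infty,w)$. The set of limit points of $Y-c_n$ is a union of components of $Z(w)-a_\infty$.
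\end{lemma}

\begin{proof}
By periodicity it suffices to compare $Y_n=Y-i\mu_n'$ with $Z(w)$. Let $a_n\in Y_n$ tend to $a$ along a subsequence. We may assume that $Y_n$ converges to a closed set $Y_\infty$. By Proposition~\ref{prop:asymptotic} and (C5), the closure of $Y_\infty\setminus\Sigma$ is a union of components of $Z(w)$. We must show that it contains $a$.

Since $\Sigma$ has codimension at least two, there is a complex $2$-plane $L$ such that $a+L$ misses $\Sigma$ in a punctured neighbourhood of $a$. The set $Y_n\cap(a_n+L)$ has positive dimension at $a_n$, so it meets every sphere centred at $a_n$. Hence $Y_\infty\setminus\Sigma$ meets every small sphere centred at $a$.
\end{proof}

The union in Lemma~\ref{lem:limit} could a priori be empty. The next result excludes this.

\begin{proposition}[Presence in every generic direction]\label{prop:presence}
Let $g$ be non-hyperelliptic and $c$ generic. If $t_n\to\infty$ and $\Re c_n/t_n\to c$, then $\dist(c_n,Y)$ is bounded.
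\end{proposition}

\begin{proof}
By periodicity $\mathcal A=\Re Y$ is closed, and it suffices to bound $\dist(\Re c_n,\mathcal A)$. Suppose that this distance tends to infinity along a subsequence.

By Lemma~\ref{lem:generic} the non-generic classes lie in countably many submanifolds of real codimension at least two. So two generic classes are joined, through almost any intermediate point, by two segments of generic classes. We can therefore choose a compact connected set $\mathcal D\ni c$ of generic classes whose convex hull is a neighbourhood of $0$.

The set $t\mathcal D$ meets $\mathcal A$ for all large $t$. Indeed, write $Y=\{f=0\}$ with $f$ entire. If $t\mathcal D$ misses $\mathcal A$, then (C4) applied to $1/f$ shows that its convex hull misses $\mathcal A$. These convex hulls exhaust $\cH_\R$.

The connected set $t_n\mathcal D\cup[t_nc,\Re c_n]$ thus contains a point $y_n$ with
\[ \dist(y_n,\mathcal A)=r_n:=\min\big(\sqrt{t_n},\,\dist(\Re c_n,\mathcal A)\big)\to\infty. \]
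Choose $\tilde c_n\in Y$ with $|y_n-\Re\tilde c_n|=r_n$. Along a subsequence, $(y_n-\Re\tilde c_n)/r_n$ tends to a unit vector, and $\tilde c_n$ escapes with data $(\omega_{\tilde c},a_\infty,w)$ for some $\tilde c\in\mathcal D$. Let $h\in\cH_1$ be the inner product with this unit vector. The open ball of radius $r_n$ about $y_n$ misses $\mathcal A$, so $\Re h\le0$ at all limit points of $Y-\tilde c_n$.

The origin is such a limit point. By Lemma~\ref{lem:limit} it lies on a component of $Z(w)-a_\infty$ on which $\Re h\le0$. By the maximum principle $h$ vanishes on this component, which is therefore the hyperplane $\ker h$. This contradicts Lemma~\ref{lem:dense}(ii).
\end{proof}

\section{Unknown conformal structure}\label{sec:conformal}

We now assume the hypotheses of Theorem~\ref{thm:fermi}. Let $Y$ be the union of the components of $F_1\cap F_2$ of dimension $2p-1$. It is an $i\Lambda$-periodic hypersurface. Take $c\in\cH_\R$ which is generic for $g_1$, and whose holomorphic form for $g_2$ has simple zeros. Almost every $c$ qualifies. Denote the two forms by $\omega^1,\omega^2$, and the objects of Section~\ref{sec:large} built from them by $\Theta_k,\cZ_k,Z_k,\Gamma_k$.

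\begin{lemma}\label{lem:fibre}
Let $\mathcal X\subset\cH\times\C^l$ be a countable union of complex submanifolds of codimension at least two. For almost every $y\in\R^l$ the fibre of $\mathcal X$ over $y$ contains no hypersurface of $\cH$.
\end{lemma}

\begin{proof}
Subdivide so that the projection to $\C^l$ has constant rank on each submanifold. Those of rank $l$ have fibres of codimension at least two. The others project into countably many complex submanifolds of positive codimension, and these meet $\R^l$ in null sets.
\end{proof}

\begin{proposition}\label{prop:compare}
\begin{itemize}
\item[(i)] The function $\Theta_2(\cdot,0)/\Theta_1(\cdot,0)$ is entire.
\item[(ii)] Suppose $g_1$ and $g_2$ are conformal, so that $\omega^1=\omega^2=\omega$. Then $\cZ_1=\cZ_2$. Moreover, for each $w\in\R^N$ there is a sequence $c_n$ escaping with data $(\omega,0,w)$ such that the limit points of $Y-c_n$ include a hypersurface.
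\end{itemize}
\end{proposition}

\begin{proof}
Let $\T_k=(\cH\times\R^N)/\Gamma_k$. Let $\T\subset\T_1\times\T_2$ be the closure of the diagonal image of $\cH\times\R\one$. It is a subtorus, and by Lemma~\ref{lem:dense}(i) it projects onto $\T_1$. Its Lie algebra can therefore be written as
\[ \{(a,w^1(y);\ a+a^2(y),w^2(y)):\ a\in\cH,\ y\in\R^l\}, \]
where $w^1,a^2,w^2$ are linear and $w^1$ maps onto $\R^N$. Extend these maps complex linearly to $\C^l$, and put
\[ \Xi_1(a,y)=\Theta_1(a,w^1(y)),\qquad \Xi_2(a,y)=\Theta_2(a+a^2(y),w^2(y)). \]

Fix a real $y$. Choose $(a_n,\theta_n\one)\in\cH\times\R\one$ whose images in $\T$ tend to $(0,w^1(y);a^2(y),w^2(y))$. By recurrence of linear flows on tori, there are $t_n\ge n(1+|a_n|^2)$ such that $(t_nc,0)\to0$ in both $\T_k$. Put $c_n=t_nc+a_n$.

We check that $c_n$ escapes with data $(\omega^2,a^2(y),w^2(y))$ for $g_2$. Convergence in $\T_2$ means that
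\[ c_n=i\mu_n'+i\nu_n+a^2(y)+o(1),\qquad e^{i\theta_n}e_{\mu_n}(x_j(\omega^2))\to e^{iw^2_j(y)}. \]
Taking real parts gives $\omega_n=\mu_n'/t_n=\omega^2+o(t_n^{-1/2})$, so the zeros of $\omega_n$ are within $o(t_n^{-1/2})$ of those of $\omega^2$. The phase of $e_{\mu_n}$ is stationary at the former and has second derivatives $O(t_n)$. Its values at corresponding zeros therefore differ by $o(1)$, as required. In the same way $c_n$ escapes with data $(\omega^1,0,w^1(y))$ for $g_1$.

By Proposition~\ref{prop:presence}, the sets $Y-c_n$ have a limit point. By Lemma~\ref{lem:limit}, applied to both operators, their limit points form a hypersurface on which both $\Xi_k(\cdot,y)$ vanish. This holds for every real $y$, so by Lemma~\ref{lem:fibre} the set $\{\Xi_1=\Xi_2=0\}$ has codimension one. The divisor of $\Xi_1$ is reduced and irreducible, by Lemma~\ref{lem:theta}(iii) and the surjectivity of $w^1$. Hence $\Xi_1$ divides $\Xi_2$. Setting $y=0$ gives (i).

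In case (ii) we have $\Gamma_1=\Gamma_2$, and $\T$ is the diagonal. So we may take $y=w$ and $\Xi_k=\Theta_k$. Then $\cZ_1\subset\cZ_2$, and equality follows from irreducibility. The required sequences were constructed above.
\end{proof}

\begin{proposition}\label{prop:hodge}
The metrics $g_1$ and $g_2$ induce the same Hodge star on $\cH_\R$.
\end{proposition}

\begin{proof}
Let $|\cdot|_k$ be the two norms on $\cH$. By Lemma~\ref{lem:theta}(ii), $\log|\Theta_k(\cdot,w)|$ depends continuously on $w$ in $L^1_{\rm loc}$. By \eqref{eq:growth} and compactness of $\T_k$, the function $\log|\Theta_k(a,0)|-\kappa|a|_k^2$ has uniformly bounded $L^1$ norm on unit balls. Therefore, as $r\to\infty$,
\[ r^{-2}\log\Big|\frac{\Theta_2(ra,0)}{\Theta_1(ra,0)}\Big|\longrightarrow\kappa\big(|a|_2^2-|a|_1^2\big)\qquad\text{in }L^1_{\rm loc}. \]
The left side is plurisubharmonic by Proposition~\ref{prop:compare}(i). So the Hermitian form on the right is non-negative.

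On $\cH_\R$ we have $|a|_k^2=\int_Ma\wedge\star_ka$. The intersection form is unimodular and $\star_k^2=-1$, so both quadratic forms have determinant one in an integral basis. Since one dominates the other, they are equal, and $\star_1=\star_2$.
\end{proof}

Now (C3) provides the map $\Phi$ and the sign $\varepsilon$. Pulling back by $\Phi$ multiplies a Fermi variety by $\varepsilon$. By transposition, so does replacing $b$ by $\varepsilon b$. We may therefore replace $(g_2,b_2,W_2)$ by $(\Phi^*g_2,\varepsilon\Phi^*b_2,W_2\circ\Phi)$ without changing $F_2$.

\section{Fixed conformal structure}\label{sec:drift}

After this replacement $g_1$ and $g_2$ are conformal, and Proposition~\ref{prop:compare}(ii) applies to every generic $\omega$.

\begin{proposition}\label{prop:drift}
There is a function $\xi$ without zeros such that $b_2-b_1=d\xi/\xi$.
\end{proposition}

\begin{proof}
Let $\omega$ be generic. For $a$ outside an analytic set, the two polynomials given by \eqref{eq:binet} are irreducible and have the same zeros in $(\C^*)^N$. They are thus proportional, so for all $I,J$,
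\begin{equation}\label{eq:ratios}
\frac{\sigma^1_I}{\sigma^1_J}(a'')\,\frac{\tau^1_I}{\tau^1_J}(a')=\frac{\sigma^2_I}{\sigma^2_J}(a'')\,\frac{\tau^2_I}{\tau^2_J}(a').
\end{equation}
Fixing $a'$, we see that the divisor of $\sigma^k_I/\sigma^k_J$ does not depend on $k$. The $\sigma_I^k$ have no common zero, so the divisor of $\sigma^k_J$ is the least upper bound over $I$ of the polar divisors of these ratios. Hence $\sigma_J^1$ and $\sigma_J^2$ have the same divisor.

These are translates of the theta divisor which differ by the class of $(b_2-b_1)''$ in the Jacobian. By (C2) this class is zero, so $\bar\partial\xi=(b_2-b_1)''\xi$ for some $\xi$ without zeros. Similarly $\partial\tilde\xi=(b_2-b_1)'\tilde\xi$ for some $\tilde\xi$ without zeros. We fix these functions independently of $\omega$.

Now $\cS_2(a)=\xi\cS_1(a)$ and $\cV_2(a)=\tilde\xi^{-1}\cV_1(a)$. So \eqref{eq:ratios} says that $\prod_{j\in I}(\xi/\tilde\xi)(x_j)$ does not depend on $I$. This means that $\xi/\tilde\xi$ takes a single value on the zeros of $\omega$. By density the same holds for every non-zero $\omega\in\cH'$. Since $p\ge3$, any two points are zeros of such a form. So $\xi/\tilde\xi$ is constant, and $d\xi=(b_2-b_1)\xi$.
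\end{proof}

\section{Fixed drift}\label{sec:potential}

After conjugating by $\xi$ we may assume $b_1=b_2=b$. It remains to show that the $2$-form
\[ \Omega=Q_1-Q_2=i(W_1\,dx_1-W_2\,dx_2) \]
vanishes. The potential does not enter $\Theta$, so we need the next order of the asymptotics.

Fix a generic $\omega$. Let $\cZ^\circ$ be the set of $(a,w)\in\cZ$ with $a\notin\Sigma$ and $\partial\Theta/\partial w_j\ne0$ for all $j$. By Lemma~\ref{lem:theta}(iii) it is a connected manifold, whose complement in $\cZ$ is a proper analytic subset. At a point of $\cZ^\circ$, differentiating the determinant shows that $B_w$ has corank one, and that its null vectors $s\in\cS(a)$ and $v\in\cV(a)$ satisfy $s(x_j)v(x_j)\neq0$ for all $j$.

There are unique functions $f$ and $\tilde f$ on $M\setminus\{x_1,\dots,x_N\}$ with
\begin{equation}\label{eq:poles}
D''_\beta f=0,\quad f\sim\frac{e^{-iw_j}v(x_j)}{2z_j};\qquad D'_{-\beta}\tilde f=0,\quad \tilde f\sim\frac{e^{-iw_j}s(x_j)}{2\bar z_j}\qquad(z_j\to0).
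\end{equation}
Indeed, by duality the conditions for existence are exactly $B_w(\cdot,v)=0$ and $B_w(s,\cdot)=0$, and uniqueness holds because $a\notin\Sigma$. Put $\eta=fs$ and $\tilde\eta=\tilde fv$.

Let $\mathcal P$ be the finite dimensional space of pairs of a meromorphic and an antimeromorphic $1$-form whose only singularities are principal parts $r_j\,dz_j/z_j$ and $r_j\,d\bar z_j/\bar z_j$, with the same coefficients $r_j$. Then $(\eta,\tilde\eta)\in\mathcal P$. This pair is defined up to a common factor, and can locally be chosen to depend holomorphically on $(a,w)\in\cZ^\circ$. The following identity is derived in Appendix~\ref{app:second}.

\begin{proposition}\label{prop:identity}
Let $c_n$ escape with data $(\omega,0,w)$, let $a$ be a limit point of $Y-c_n$, and suppose $(a,w)\in\cZ^\circ$. Then
\begin{equation}\label{eq:identity}
\lim_{r\to0}\int_{M\setminus\bigcup_j\{|z_j|<r\}}\Big(\frac\eta\omega+\frac{\tilde\eta}{\bar\omega}\Big)\,\Omega=0.
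\end{equation}
\end{proposition}

\begin{lemma}\label{lem:allpairs}
Equation \eqref{eq:identity} holds for all $(\eta,\tilde\eta)\in\mathcal P$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:identity} is a linear functional on $\mathcal P$. Suppose it is not zero throughout $\cZ^\circ$. Then its zero set in $\cZ^\circ$, together with $\cZ\setminus\cZ^\circ$, is a set as in Lemma~\ref{lem:fibre}. By Propositions~\ref{prop:compare}(ii) and~\ref{prop:identity}, every real fibre of this set contains a hypersurface. This is a contradiction, so \eqref{eq:identity} holds on $\cZ^\circ$.

It remains to show that the pairs coming from $\cZ^\circ$ form an open subset of $\mathcal P$. Let $(\eta_*,\tilde\eta_*)\in\mathcal P$ be close to the pair $(\eta,\tilde\eta)$ at $(a,w)$. The $N$ zeros of $s$ are zeros of $\eta$, so we can select $N$ zeros of $\eta_*$ close to them, counting multiplicities. The map sending $(a'',\C s)$ to the divisor of $s$ is a locally injective holomorphic map between manifolds of dimension $N=p+(p-2)$, so it is open. The selected zeros are thus the divisor of some $s_*\in\cS(a_*)$, with $a_*''$ close to $a''$ and $s_*$ close to $s$. In the same way $\tilde\eta_*$ gives $a_*'$ and $v_*\in\cV(a_*)$.

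Define $w_*$ close to $w$ by $\half e^{-iw_{*j}}s_*(x_j)v_*(x_j)=\operatorname{res}_{x_j}\eta_*$. Then $\eta_*/s_*$ and $\tilde\eta_*/v_*$ solve \eqref{eq:poles} at $(a_*,w_*)$. So $s_*$ and $v_*$ are null vectors, $(a_*,w_*)\in\cZ^\circ$, and the pair at this point is $(\eta_*,\tilde\eta_*)$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:fermi}]
Fix a non-zero $\eta\in\cH'$. Lemma~\ref{lem:allpairs}, applied to the pair $(\eta,0)$, gives $\int_M(\eta/\omega)\Omega=0$ for every generic $\omega$. By Lemma~\ref{lem:generic} and Fubini's theorem, almost every $\omega\in\cH'$ therefore satisfies
\[ \int_M\frac{\Omega}{\omega/\eta-\zeta}=0\qquad\text{for almost every }\zeta\in\C. \]
The left side is the Cauchy transform of the image of the measure $\Omega$ under the function $\omega/\eta$. So this image measure is zero. Hence $\int_Me^{i\Re(\omega/\eta)}\Omega=0$ for almost every $\omega$, and by continuity for all $\omega$.

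The last integral is the Fourier transform of the image of $\Omega$ under the map which sends $x\in M\setminus\{\eta=0\}$ to the functional $\omega\mapsto(\omega/\eta)(x)$ on $\cH'$. This map is injective by (C1). Therefore $\Omega=0$.
\end{proof}

\section{Reversibility and entropy production}\label{sec:reversible}

We return to real systems. The uncontrolled diffusion has invariant density $\rho$, stationary current $J=\rho b-\half\nabla\rho$ and entropy production rate $2\int_M\|J\|^2\rho^{-1}dx$. Its time reversal has drift $-b+d\log\rho$, density $\rho$ and current $-J$.

\begin{corollary}[Winding statistics determine the diffusion]\label{cor:diffusion}
Let $V_1=V_2=0$ and let $g_1$ be non-hyperelliptic. Suppose that the flux rate functions agree on a non-empty open set, or that all long term cumulants of the winding numbers agree. Then an isometry carries the first diffusion, or its time reversal, to the second. The invariant densities correspond, the stationary currents correspond up to one global sign, and the entropy production rates are equal.
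\end{corollary}

\begin{proof}
By Lemma~\ref{lem:duality} and Theorem~\ref{thm:main} we may assume $g_1=g_2$, $W_1=W_2=W$ and $b_2=\varepsilon b_1+df$. The generator $\half\Delta^{b_2}-W$ annihilates constants, so $(\half\Delta^{\varepsilon b_1}-W)e^f=0$. If $\varepsilon=1$, the maximum principle makes $f$ constant. If $\varepsilon=-1$, this is the Fokker--Planck equation of the first diffusion, so $df=d\log\rho_1$.
\end{proof}

\begin{corollary}[Converse of the fluctuation theorem]\label{cor:GC}
Let $(g,b,V)$ be a system with $g$ non-hyperelliptic, and let $A\in\cH_\R$. The following are equivalent.
\begin{itemize}
\item[(i)] $G(-h)-G(h)=2h(A)$ for all $h\in\cH_1$;
\item[(ii)] $b$ is closed, with cohomology class $A$.
\end{itemize}
In particular, $G$ is even if and only if the uncontrolled diffusion is reversible.
\end{corollary}

\begin{proof}
By \eqref{eq:cost}, (ii) implies (i). Conversely, keep $g$ and $W$ fixed. The drifts $b-A$ and $A-b$ have flux costs $G(h)+h(A)$ and $G(-h)-h(A)$, which agree under (i). Theorem~\ref{thm:main} gives an orientation preserving isometry of $g$ acting as $\varepsilon$ on $\cH_1$. It is the identity by Lemma~\ref{lem:aut}. So $\varepsilon=1$ and $2(b-A)$ is exact.
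\end{proof}

\begin{example}[The remaining conformal classes]\label{ex:hyper}
A Riemann surface which is hyperelliptic, or has genus at most two, has a holomorphic involution $\iota\neq\mathrm{id}$ acting as $-1$ on $\cH_1$. Take an $\iota$-invariant conformal metric and $V=0$. Let $b_0$ be a non-closed $1$-form supported in a disc which is disjoint from its image, and put $b=b_0+\iota^*b_0$. Invariance under $\iota$ gives $G(h)=G(-h)$, although $db\ne0$ and the entropy production is positive. So the non-hyperelliptic conformal classes are exactly those in which Corollary~\ref{cor:GC} holds for all systems.
\end{example}

\section{Discussion}\label{sec:discussion}

On a non-hyperelliptic surface, the value of the flux constrained problem determines the cost functional \eqref{eq:cost} up to a diffeomorphism and the sign of $J$. It therefore determines the free, fixed density and fixed current problems of \cite{BCCK} to the same extent. The proof needs little of $\lambda$. A regular piece of one level set gives the conformal structure and the drift up to gauge and sign, and a second level set separates the area form from the potential.

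We have not decided whether Theorem~\ref{thm:main} holds on hyperelliptic surfaces, which include all surfaces of genus two. Example~\ref{ex:hyper} does not contradict it, but our proof relies on (C1). No such statement can hold on all manifolds of higher dimension, since an independent diffusion on a sphere can be adjoined without changing the fluxes. Finally, the argument uses analytic continuation and gives no stability estimate. It would be useful to know how well finitely many cumulants approximate the entropy production, given a priori bounds on the coefficients.

\appendix

\section{Reduction to a finite determinant}\label{app:first}

We use the notation of Definition~\ref{def:escape}, and write $t,\mu,e$ for $t_n,\mu_n,e_n$. In expressions that depend on $n$, the points $x_j$ and coordinates $z_j$ are those of $\omega_n$. They converge smoothly to those of $\omega$, and near $x_j$ we have
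\[ \bar e=\bar e(x_j)\,\varphi(\sqrt t\,z_j),\qquad \varphi(z)=e^{-i(z^2+\bar z^2)}. \]
Let $\varrho$ be the distance to the zeros of $\omega_n$, and let $H^{\pm1}$ denote the usual Sobolev spaces. Constants do not depend on $n$.

\begin{lemma}\label{lem:osc}
Multiplication by $\bar e$, as an operator from $H^1$ to $H^{-1}$, has norm $O(t^{-3/4})$.
\end{lemma}

\begin{proof}
We must bound $\int\bar e\psi\,dx$, where $\psi$ is the pointwise pairing of two forms of $H^1$ norm one. By Sobolev's inequality, $\|\psi\|_{L^4}+\|d\psi\|_{L^{4/3}}\le C$. Let $\mathbf v$ be the vector field $\mu/(t+\|\mu\|^2)$. Then
\[ \bar e=\frac{t\,\bar e}{t+\|\mu\|^2}+i\,\mathbf v(\bar e). \]
Since $\|\mu\|\ge t\varrho/C$ and $\|\nabla\mu\|\le Ct$, partial integration gives
\[ \Big|\int_M\bar e\psi\,dx\Big|\le C\int_M\Big(\frac{|\psi|}{1+t\varrho^2}+\frac{\|d\psi\|}{t^{1/2}(1+t\varrho^2)^{1/2}}\Big)dx. \]
By H\"older's inequality both terms are $O(t^{-3/4})$.
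\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:asymptotic}]
Near the given point, choose a left inverse $T'':H^{-1}\to L^2$ of $D''_\beta$ and a right inverse $T':L^2\to H^1$ of $D'_\beta$, both holomorphic in $a$. They are obtained by Neumann series from pseudodifferential one-sided inverses of order $-1$ at that point. On a small neighbourhood, $T''$ is then also uniformly bounded from $L^{7/4}$ to the Sobolev space $W^{1,7/4}$.

By Lemma~\ref{lem:osc}, the operator $K=T'eQT''\bar e$ has norm $O(t^{-3/4})$ on $H^1$. The system \eqref{eq:system} is equivalent to the conditions
\[ u=T''(\bar ey),\qquad v:=(1+K)y\in\cV(a),\qquad \int_M\bar e\,s\wedge y=0\quad\text{for all }s\in\cS(a). \]
So $a+i\mu'\in F$ exactly when the pairing $(s,v)\mapsto\int_M\bar e\,s\wedge(1+K)^{-1}v$ of $\cS(a)$ with $\cV(a)$ is degenerate. By Lemma~\ref{lem:osc} again, and then by stationary phase, this pairing equals
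\[ \int_M\bar e\,s\wedge v+O(t^{-3/2})=-\frac{i\pi}{t}\sum_j\bar e(x_j)s(x_j)v(x_j)+O(t^{-3/2}), \]
uniformly in $a$. Let $f_n$ be the determinant of $it/\pi$ times the pairing.
\end{proof}

\section{Derivation of the limiting integral identity}\label{app:second}

We prove Proposition~\ref{prop:identity}, passing to subsequences where needed. Choose $a_n\to a$ with $a_n+i\mu_n'\in F_1\cap F_2$, and put $\beta_n=b+a_n$.

\subsection*{The exact identity}
Let $(u,y)$ be a non-zero solution of \eqref{eq:system} with $\beta_n$ and $Q_1$. The second operator has index zero, so its transpose has a non-zero null function, which we write as $e\tilde u$. Partial integration gives
\[ D'_{-\beta_n}\tilde u=\bar e\,\tilde y,\qquad D''_{-\beta_n}\tilde y=eQ_2\tilde u. \]
This system has the same form as \eqref{eq:system} on the conjugate surface. Pairing the equation for $u$ with $e\tilde u$ yields
\begin{equation}\label{eq:exact}
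\int_Me\,u\tilde u\,\Omega=0.
\end{equation}
By Appendix~\ref{app:first} we can normalize so that $y=v_n+O(t^{-3/4})$ and $\tilde y=s_n+O(t^{-3/4})$ in $H^1$. Here $v_n\in\cV(a_n)$ and $s_n\in\cS(a_n)$ converge smoothly to non-zero limits $v$ and $s$.

\subsection*{The profile at a zero}
Put
\[ \mathcal E(z)=\int_0^ze^{i\zeta^2}d\zeta,\qquad q(z)=e^{-iz^2}\big(\overline{\mathcal E(z)}+i\mathcal E(z)\big),\qquad m(z)=\overline{\varphi(z)}\,q(z)q(\bar z). \]
Then $\partial q/\partial\bar z=\varphi$. On the half plane $\Re(e^{-i\pi/4}z)\ge0$, the standard expansion of the error function reads
\[ \mathcal E(z)=\frac{\sqrt\pi}{2}e^{i\pi/4}+\frac{e^{iz^2}}{2iz}\big(1+O(|z|^{-2})\big). \]
The constant cancels in $q$, and $q$ is odd. So in all directions
\begin{equation}\label{eq:profile}
q(z)=\frac1{2z}+\frac{i\varphi(z)}{2\bar z}+O(|z|^{-3}),\qquad|z|\to\infty.
\end{equation}
From $\mathcal E(iz)=i\overline{\mathcal E(\bar z)}$ we get $q(iz)=-\overline{\varphi(z)}q(\bar z)$, and therefore $m(iz)=-m(z)$. So $m$ has integral zero over every disc centred at $0$. Also $|m(z)|\le C|z|^{-2}$.

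\subsection*{Decomposition of the solutions}
Let $\chi_j$ be cut-off functions with disjoint supports, equal to one near $x_j$. Define
\[ U=\sum_j\chi_j\,\bar e(x_j)v_n(x_j)\sqrt t\,q(\sqrt t\,z_j)+\bar e\,k,\qquad k=\frac{i\big(v_n-\sum_j\chi_jv_n(x_j)\,d\bar z_j\big)}{\bar\omega_n}. \]
The sum defining the first part of $U$ is bounded by $C\min(\sqrt t,1/\varrho)$, while $|k|\le C$ and $\|dk\|\le C/\varrho$. Since $\bar\partial\bar e=-it\bar\omega_n\bar e$, we find $D''_{\beta_n}U=t\bar ev_n+O(1/\varrho)$. The error is bounded in $L^{7/4}$. By Lemma~\ref{lem:osc}, $t\bar e(y-v_n)=O(t^{-1/2})$ in $H^{-1}$. Applying $T''$ gives
\begin{equation}\label{eq:decomposition}
tu=U+R_n+O_{L^2}(t^{-1/2}),
\end{equation}
with $R_n$ bounded in $W^{1,7/4}$. We may assume that $R_n\to R$ in $L^6$.

Put $f=R+\sum_j\chi_je^{-iw_j}v(x_j)/(2z_j)$. By \eqref{eq:profile}, in $L^2_{\rm loc}$ away from the zeros of $\omega$,
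\[ tu=f+i\bar e\,v/\bar\omega+o(1). \]
In that region $e$ and $\bar e$ tend weakly to zero, and $t\bar ey\to0$ as a distribution by non-stationary phase and the $H^{-1}$ bound above. Hence $D''_\beta f=0$ there. Since $R\in L^6$, the function $f$ has at most simple poles, with the coefficients given in \eqref{eq:poles}. In particular $v$ is the null vector of $B_w$.

The same argument applies to $\tilde u$, with $q(\bar z)$ in place of $q(z)$. It gives a decomposition like \eqref{eq:decomposition}, shows that $s$ is the other null vector, and yields $t\tilde u=\tilde f+i\bar e\,s/\omega+o(1)$ away from the zeros.

\subsection*{Passage to the limit}
Outside the discs $\{|z_j|<r\}$ we have, in $L^1$,
\[ t^2e\,u\tilde u=i\Big(\frac{fs}{\omega}+\frac{\tilde fv}{\bar\omega}\Big)+ef\tilde f-\bar e\,\frac s\omega\,\frac v{\bar\omega}+o(1). \]
The two oscillating terms tend weakly to zero. So this region contributes, in the limit, $i$ times the integral in \eqref{eq:identity}.

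Inside a small disc, \eqref{eq:decomposition} and its analogue give
\[ t^2e\,u\tilde u=\bar e(x_j)s_n(x_j)v_n(x_j)\,t\,m(\sqrt t\,z_j)+O_{L^{6/5}}(1)+o_{L^1}(1). \]
Here we used that $1/\varrho\in L^{3/2}$, that the remainders $R_n$ are bounded in $L^6$, and that $\|U\|_{L^2}=O(\sqrt{\log t})$. In the integral of the first term against $\Omega$ we may subtract from the density of $\Omega$ its value at $x_j$, because $m$ has integral zero over discs. This term therefore contributes $O(r)$. The second contributes $O(r^{1/3})$ by H\"older's inequality.

Multiplying \eqref{eq:exact} by $t^2$, and letting first $n\to\infty$ and then $r\to0$, proves \eqref{eq:identity}. \qed

\end{document}
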